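# Nothing Left to Impute: A Least Squares Proof That ACE Imputation Is Consistent and Asymptotically Normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of Huntington disease progression often depend on the time of clinical diagnosis, which is censored for most subjects. Grosser, Lotspeich and Garcia (2023) proposed ACE imputation for this setting. Their main result is that the ACE estimator is consistent and asymptotically normal even under a wrong imputation model. We give a short, elementary proof. One projection identity shows that the imputed values cancel and that the estimator is ordinary least squares in a Gaussian linear model. Its conditional distribution is then known exactly, and the limit follows from the law of large numbers and the normal approximation to the chi-square distribution. Two of the seven original conditions suffice. We also correct a degrees-of-freedom count in the printed estimating equation, without which the result is false for the error variance.

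*Keywords:* Censored covariate, conditional linear mixed model, exact inference, imputation, orthogonal projection

## 1 Introduction

### 1.1 Inference when the time of diagnosis is censored

Subjects enter studies of Huntington disease at different stages, so analysts align their trajectories at the time of diagnosis. Many subjects leave the study before that time. Grosser, Lotspeich and Garcia (2023), hereafter GLG, impute the censored times and treat the imputation error as a latent variable with an arbitrary distribution. Building on Garcia and Ma (2016), they derive an estimating equation and call the method active correction for error in imputation (ACE).

GLG's Theorems 2 and 3 assert that the root of this equation is consistent and asymptotically normal. Their argument passes through a conditional independence lemma, a componentwise proof of unbiasedness, the consistency theorem of Foutz (1977), and a Taylor expansion with a uniformly convergent derivative. It is the only earlier proof we know of. None of these four steps is needed once the estimator is recognized as least squares.

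### 1.2 Removing subject-specific effects by projection

The tools we use are classical. Projecting out unwanted regressors goes back to Frisch and Waugh (1933). Chamberlain (1992), Wooldridge (2005), and Arellano and Bonhomme (2012) use this device for panels with subject-specific coefficients, and Wooldridge (1995) handles selected panels by conditioning on the selection indicators. The closest work in biostatistics is the conditional linear mixed model of Verbeke, Spiessens and Lesaffre (2001), which removes all time-invariant terms by an orthogonal transformation. Our change of basis is the canonical form of the linear model (Scheffé, 1959), and the danger of miscounting degrees of freedom within subjects is known from Neyman and Scott (1948).

GLG themselves use projection matrices, and they solve for the regression coefficients when proving identifiability. Our contribution is to reduce their whole equation, including its variance component and its censoring-dependent projection, to a Gaussian linear model that contains no imputed values.

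### 1.3 Overview

Section 2 defines the estimator and states the reduction. Section 3 gives identifiability, consistency, and asymptotic normality. Section 4 compares our formulas with GLG's simulations, and Section 5 discusses their scope. Complete proofs appear in Appendices A–C, which use no result of GLG or of the works just cited.

## 2 Methods

### 2.1 Notation and longitudinal model

Subject $i$ has outcomes $Y_i\in\mathbb R^{m_i}$ at visit times $s_i$, a time of diagnosis $X_i$, and covariate matrices $Z_i^a$ and $Z_i^b$ with $p_a$ and $p_b$ columns. Write $\mathbf 1$ for a vector of ones, and set
$$
D_i=(s_i,X_i,Z_i^a,Z_i^b),\qquad H_i=(Z_i^a,\;s_i-X_i\mathbf 1),\qquad p=p_a+1 .
$$
The parameter is $\theta=(\phi^T,\sigma^2)^T$, where $\phi=(\beta^T,\alpha)^T\in\mathbb R^p$. The model is
$$
Y_i=H_i\phi_0+Z_i^bb_i+\epsilon_i,\qquad \epsilon_i\mid(D_i,b_i)\sim\mathrm{Normal}(0,\sigma_0^2I), \tag{1}
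$$
with no restriction on the random effects $b_i$. Given a censoring time $C_i$, we observe $\min(X_i,C_i)$ and $\Delta_i=I(X_i\le C_i)$ in place of $X_i$.

As is implicit in GLG's statements, the independent subjects are identically distributed, with $m_i$ random, and $\theta_0$ is interior to the parameter set $\Theta\subset\mathbb R^p\times(0,\infty)$.

The imputed time $\widehat X_i$ may be any real number that equals $X_i$ when $\Delta_i=1$. It may depend on the entire sample, as it does when it comes from a fitted Cox model. Let $\widehat H_i=(Z_i^a,\;s_i-\widehat X_i\mathbf 1)$ and $\zeta_i=\widehat H_i\phi$.

### 2.2 The ACE estimating equation

Let $P_i$ be the orthogonal projection onto the column space of $Z_i^b$ if $\Delta_i=1$, and onto that of $(\mathbf 1,Z_i^b)$ if $\Delta_i=0$. Put $Q_i=I-P_i$ and $d_i=\operatorname{rank}Q_i$. The estimator $\widehat\theta_{\rm ACE}$ solves
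$$
\sum_{i=1}^nS_i(\theta)=0,\qquad
S_i(\theta)=\sigma^{-4}\begin{bmatrix}\sigma^2\widehat H_i^T(Y_i-\mu_i)\\[2pt] \tfrac12(\|Y_i\|^2-\nu_i)-\zeta_i^T(Y_i-\mu_i)\end{bmatrix}. \tag{2}
$$
This is GLG's Equation (2), with censored and uncensored subjects written together. Here $\mu_i$ and $\nu_i$ are the conditional means of $Y_i$ and $\|Y_i\|^2$ given $P_iY_i$, which is equivalent to their statistic $T_i$ or $T_i^{\rm aug}$. These means are computed as if $Y_i\sim\mathrm{Normal}(\zeta_i+c,\sigma^2I)$ for some $c$ in the range of $P_i$. Under that law, $Q_iY_i\sim\mathrm{Normal}(Q_i\zeta_i,\sigma^2Q_i)$ independently of $P_iY_i$, so
$$
\mu_i=P_iY_i+Q_i\zeta_i,\qquad \nu_i=\|\mu_i\|^2+\sigma^2d_i. \tag{3}
$$

When evaluating $\nu_i$, GLG print $m_i-p_b$ in place of $d_i$. Under their full-rank assumptions, a censored subject has $d_i=m_i-p_b-1$. We use the correct value of the conditional mean that defines their estimator. Section 4 treats the printed count, which gives the same estimates of $\beta$ and $\alpha$.

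### 2.3 Why the imputed values cancel

Define
$$
G_i=Q_iH_i,\qquad r_i(\phi)=Q_iY_i-G_i\phi,\qquad e_i=r_i(\phi_0),
$$
and let $\mathcal F$ be the $\sigma$-field generated by all the pairs $(D_i,C_i)$, $i\ge1$. Thus we condition on the true times of diagnosis, observed or not. Throughout, conditions labeled (C) keep GLG's numbering.

**Proposition 1.** *Consider the condition:*

- *(C1) Given $D_i$, the outcome $Y_i$ and the censoring time $C_i$ are independent.*

*(A) For any imputed values, $Q_i\widehat H_i=G_i$ and*
$$
S_i(\theta)=\begin{bmatrix}G_i^Tr_i(\phi)/\sigma^2\\[2pt] \{\|r_i(\phi)\|^2-\sigma^2d_i\}/(2\sigma^4)\end{bmatrix}. \tag{4}
$$

*(B) Under (C1), given $\mathcal F$, the $e_i$ are independent and $e_i\sim\mathrm{Normal}(0,\sigma_0^2Q_i)$.*

Appendix A contains the proof. Part (A) shows that $G_i$ is observable and that the $S_i(\theta)$ are independent across subjects, even when the imputed values are not.

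## 3 Properties of the ACE Estimator

### 3.1 Identifiability and exact distribution

Let $N=\sum_{i=1}^nG_i^TG_i$ and $K=\sum_{i=1}^nd_i$. The matrix $N$ is the one in GLG's Theorem 1. As they do, we cancel the common powers of $\sigma$ before solving (2).

**Theorem 1.** *If $N$ is nonsingular, then (2) has the unique solution*
$$
\widehat\phi=N^{-1}\sum_{i=1}^nG_i^TY_i,\qquad \widehat\sigma^2=K^{-1}\sum_{i=1}^n\|r_i(\widehat\phi)\|^2. \tag{5}
$$
*If (C1) also holds, then $\widehat\phi$ and $\widehat\sigma^2$ are independent given $\mathcal F$, with conditional laws*
$$
\widehat\phi\sim\mathrm{Normal}(\phi_0,\sigma_0^2N^{-1}),\qquad K\widehat\sigma^2/\sigma_0^2\sim\chi^2_{K-p}. \tag{6}
$$

See Appendix B for the proof. When $K>p$, it follows that $\widehat\sigma^2>0$ almost surely and that the usual $t$ intervals, based on $K\widehat\sigma^2/(K-p)$, have exact coverage. When $N$ is singular, $\widehat\theta_{\rm ACE}$ may be defined arbitrarily.

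### 3.2 Consistency

To pass to the limit in (6), we need only control $N$ and $K$.

**Theorem 2.** *Consider the conditions:*

- *(R) The matrix $J=E(G_i^TG_i)$ is finite and nonsingular, and $\bar d=E(d_i)$ is finite.*
- *(C5) $E\sup_{\theta\in\Theta}\|\sum_iS_i(\theta)\|<\infty$, and $E\sum_iS_i(\theta)$ has exactly one zero in $\Theta$.*

*Suppose (C1) holds. Then (C5) implies (R), and (R) implies that $\widehat\theta_{\rm ACE}\to\theta_0$ in probability.*

GLG's Theorem 2 assumes (C1)–(C5), so it is a special case. We do not need their independence condition on the imputed covariates (C2), compactness of $\Theta$ (C3), or smoothness (C4).

### 3.3 Asymptotic normality

The same two conditions give the limiting distribution.

**Theorem 3.** *Under (C1) and (R), and hence under (C1) and (C5),*
$$
n^{1/2}(\widehat\theta_{\rm ACE}-\theta_0)\to\mathrm{Normal}(0,\mathcal V)\ \text{ in distribution},\qquad
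\mathcal V=\begin{pmatrix}\sigma_0^2J^{-1}&0\\0&2\sigma_0^4/\bar d\end{pmatrix}.
$$
*Moreover, $\mathcal V=\mathcal A^{-1}\mathcal B(\mathcal A^{-1})^T$, where $\mathcal A=E\{\partial S_i(\theta_0)/\partial\theta^T\}$ and $\mathcal B=\operatorname{Var}\{S_i(\theta_0)\}$.*

Appendix C proves Theorems 2 and 3 together. Theorem 3 contains GLG's Theorem 3 and evaluates its sandwich covariance. It does not require their last two conditions: that the averaged derivative of $S_i$ converge uniformly in probability to its expectation near $\theta_0$ (C6), and that this expectation be bounded, smooth, and nonsingular (C7).

## 4 Comparison with the published simulation study

Suppose $d_i$ in (3) is replaced by the printed count $m_i-p_b$. The same replacement then occurs in (4). Hence $\widehat\phi$ is unchanged, while $\widehat\sigma^2$ is multiplied by $K/\sum_i(m_i-p_b)$.

Under GLG's rank assumptions, $m_i-p_b=d_i+1-\Delta_i$. By Theorem 2, the printed variance estimator therefore converges in probability to
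$$
\sigma_0^2\,\frac{\bar d}{\bar d+\pi},\qquad \pi=\Pr(\Delta_i=0),
$$
and is inconsistent whenever $\pi>0$. Condition (C2), that $Y_i$ and $C_i$ be independent given $(s_i,\widehat X_i,Z_i^a,Z_i^b)$, does not prevent this. Both (C1) and (C2) hold at any censoring rate if $\alpha_0=0$ and $(X_i,C_i,\widehat X_i)$ is independent of $(s_i,Z_i^a,Z_i^b,b_i,\epsilon_i)$.

GLG's simulations have $n=1000$, $m_i=3$, $p_b=1$, and $\sigma_0^2=1$, so that $\bar d=2-\pi$. Their results agree with the estimator defined by (3) and not with the printed count (Table 1).

| Censoring rate $\pi$ | Limiting bias with printed count | Reported bias | Standard error from Theorem 3 | Reported empirical standard error |
|---|---|---|---|---|
| 0.25 | −0.125 | −0.003 | 0.034 | 0.034 |
| 0.50 | −0.250 | −0.000 | 0.037 | 0.037 |
| 0.75 | −0.375 | −0.003 | 0.040 | 0.040 |

*Table 1: Estimation of $\sigma^2$. Reported values are GLG's, for a correctly specified imputation model. Theoretical values use the nominal censoring rates.*

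## 5 Discussion

ACE imputation tolerates a wrong imputation model because its output does not depend on the imputed values. The Cox model need not be fitted at all. If the outcome model has a random intercept, then $Q_i\mathbf 1=0$ for every subject, and the estimator does not use the observed times of diagnosis either.

The cancellation relies on $X_i$ shifting all of a subject's outcomes by the same amount. It would generally fail for trajectories that are nonlinear in $s_{ij}-X_i$. Our results also assume (C1); Han et al. (2026) study censored covariates when censoring depends on the outcome. Finally, GLG discuss semiparametric efficiency while deriving their score. That claim is not part of their three theorems, and we do not address it.

# Appendices

## A Proof of Proposition 1

**(A)** The matrices $\widehat H_i$ and $H_i$ differ only in their last column, by $(X_i-\widehat X_i)\mathbf 1$. This difference is zero if $\Delta_i=1$, and $Q_i$ annihilates it if $\Delta_i=0$. Hence $Q_i\widehat H_i=G_i$.

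Now drop the subscript $i$ and write $r=r(\phi)$. By (3),
$$
Y-\mu=Q(Y-\zeta)=r,\qquad \mu-\zeta=P(Y-\zeta).
$$
Since $r=Qr$, we have $\widehat H^Tr=G^Tr$ and $(\mu-\zeta)^Tr=0$. Expanding $\|Y\|^2=\|\mu+r\|^2$ gives
$$
\|Y\|^2-\|\mu\|^2-2\zeta^Tr=\|r\|^2+2(\mu-\zeta)^Tr=\|r\|^2 .
$$
Substitution in (2) yields (4).

**(B)** For fixed $\delta\in\{0,1\}$, let $Q_i^\delta$ be the value that $Q_i$ takes when $\Delta_i=\delta$. It is a function of $D_i$, and $Q_i^\delta Z_i^b=0$. By (1),
$$
Q_i^\delta(Y_i-H_i\phi_0)=Q_i^\delta\epsilon_i\sim\mathrm{Normal}(0,\sigma_0^2Q_i^\delta)\quad\text{given }D_i .
$$
The left side is a function of $(Y_i,D_i)$, so by (C1) it has the same law given $(D_i,C_i)$. Because $(D_i,C_i)$ determines $\Delta_i$, we may now take $\delta=\Delta_i$. Independence of the subjects completes the proof. ∎

## B Proof of Theorem 1

Stack the $Q_iY_i$, $G_i$, and $e_i$ into $y$, $G$, and $e$, so that $y=G\phi_0+e$ and $G^TG=N$. The projection $Q=\operatorname{diag}(Q_1,\dots,Q_n)$ has rank $K$, and its range contains $e$ and the columns of $G$. In particular, $K\ge p$. By (4), Equation (2) reads
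$$
G^T(y-G\phi)=0,\qquad \|y-G\phi\|^2=K\sigma^2,
$$
whose unique solution is (5).

Condition on $\mathcal F$. The $p$ columns of $O_1=GN^{-1/2}$ are orthonormal. Extend them to an orthonormal basis $(O_1,O_2)$ of the range of $Q$, and write
$$
e=\sigma_0(O_1\xi_1+O_2\xi_2).
$$
By Proposition 1(B), the $K$ coordinates of $(\xi_1,\xi_2)$ are independent standard normal variables. Finally,
$$
\widehat\phi-\phi_0=N^{-1}G^Te=\sigma_0N^{-1/2}\xi_1,\qquad y-G\widehat\phi=\sigma_0O_2\xi_2 .
$$
Thus $K\widehat\sigma^2=\sigma_0^2\|\xi_2\|^2$, which gives both (6) and the independence. ∎

## C Proof of Theorems 2 and 3

### C.1 The limiting distribution

Assume (C1) and (R). Since $d_i=0$ forces $G_i=0$, we have $\bar d>0$. By the strong law of large numbers, almost surely,
$$
N/n\to J,\qquad K/n\to\bar d. \tag{7}
$$
Condition on $\mathcal F$ at a realization satisfying (7). For all large $n$, the matrix $N$ is nonsingular and $K>p$. Theorem 1 then gives, independently,
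$$
n^{1/2}(\widehat\phi-\phi_0)\sim\mathrm{Normal}\{0,\sigma_0^2(N/n)^{-1}\},\qquad
n^{1/2}(\widehat\sigma^2-\sigma_0^2)\sim\sigma_0^2\Big(\frac nK\Big)^{1/2}\,\frac{\chi^2_{K-p}-K}{K^{1/2}} .
$$
The last fraction converges in distribution to $\mathrm{Normal}(0,2)$ by the central limit theorem. Hence the joint conditional law tends to $\mathrm{Normal}(0,\mathcal V)$. By bounded convergence, so does the unconditional law. In particular, $\widehat\theta_{\rm ACE}$ is consistent and lies in $\Theta$ with probability tending to one.

### C.2 The sandwich formula

Given $\mathcal F$, Proposition 1(B) shows that
$$
G_i^Te_i\sim\mathrm{Normal}(0,\sigma_0^2G_i^TG_i),\qquad \|e_i\|^2\sim\sigma_0^2\chi^2_{d_i}. \tag{8}
$$
These are conditionally uncorrelated, because $e_i$ and $-e_i$ have the same law. So (4) has conditional mean zero at $\theta_0$, and averaging its conditional variance gives
$$
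\mathcal B=\operatorname{diag}\{J/\sigma_0^2,\ \bar d/(2\sigma_0^4)\}=\mathcal V^{-1}.
$$
Differentiating (4) at $\phi=\phi_0$ gives
$$
-\frac{\partial S_i}{\partial\theta^T}=
\begin{pmatrix}G_i^TG_i/\sigma^2&G_i^Te_i/\sigma^4\\[2pt] e_i^TG_i/\sigma^4&\|e_i\|^2/\sigma^6-d_i/(2\sigma^4)\end{pmatrix}. \tag{9}
$$
By (8), the mean of (9) at $\sigma^2=\sigma_0^2$ is $\mathcal B$. Thus $\mathcal A=-\mathcal B$ and $\mathcal A^{-1}\mathcal B(\mathcal A^{-1})^T=\mathcal V$.

### C.3 Recovering the original conditions

Assume (C1) and (C5). Then each of the independent terms $S_i(\theta)$ is integrable for $\theta$ near $\theta_0$. By (4), so are
$$
G_i^Te_i-G_i^TG_iv\qquad\text{and}\qquad\|e_i\|^2-\sigma^2d_i
$$
for all small $v\in\mathbb R^p$ and all $\sigma^2$ near $\sigma_0^2$. Taking differences in $v$ and in $\sigma^2$ shows that $J$ and $\bar d$ are finite. By (8), $E\{S_i(\theta_0)\}=0$.

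If $Jv=0$ for some $v\ne0$, then $E\|G_iv\|^2=0$. Replacing $\phi_0$ by $\phi_0+tv$ would then leave (4) unchanged almost surely, for every $t$. This contradicts the uniqueness in (C5), so (R) holds. ∎

*Remark.* Under (C1), (C6), and (C7), the conclusion of Theorem 3 also holds for independent subjects that are not identically distributed. Apply (C6) to the upper left block of (9), and to the difference between two values of $\sigma^6$ times its lower right entry. This gives (7) in probability, and (C7) makes $J$ nonsingular. The argument of Appendix C.1 then applies along almost surely convergent subsequences.
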